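# A Separation Theorem for Multi-Bidder Multi-Item Auctions under Unknown Correlation and Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers several items to at least two bidders with bounded, additive private values. Her knowledge consists of a closed but otherwise arbitrary restriction on the item-wise value distributions. She knows neither how values depend on each other across items nor what the bidders, who share a common prior, know about one another. She may use any finite mechanism from which bidders can opt out, and she judges it by its worst Bayes–Nash equilibrium. We prove that selling the items separately comes arbitrarily close to her minimax regret, and likewise to her maximin revenue. Values may be correlated across bidders, and the ambiguity set need not be convex. One sequence of single-item auctions, which depends only on the number of bidders and the bound on the values, is asymptotically optimal for all these ambiguity sets at once. The optimal worst-case performance cannot be improved even by a seller who learns the prior and the information structure and selects the equilibrium. When each single-item problem has a dominant strategy saddle point with independent values, separate dominant strategy auctions are exactly optimal.

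*Key words:* multi-item auctions, separation, minimax regret, informational robustness, duality

## 1. Introduction

A seller who offers $J$ items to $I$ bidders with additive values can always hold $J$ unrelated auctions. If she knows the distribution of all values, this is typically suboptimal, even when the values are independent (Kolesnikov et al. 2022). Robust mechanism design explains the practice by the seller's ignorance of how values depend on each other across items.

For one buyer this explanation is well established. Carroll (2017) proves that separate sales maximize the worst-case revenue when only the item marginals are known. Gravin and Lu (2018) add a budget, Koçyiğit et al. (2021) treat minimax regret, and Che and Zhong (2021) identify ambiguity sets that favor bundling instead. For several bidders, Koçyiğit et al. (2024) show that separate second price auctions with random reserves minimize the worst-case regret among dominant strategy mechanisms if the seller knows only upper bounds on the values. Zhang (2022) shows that separation remains optimal for this uncertainty set among general mechanisms that secure participation, judged by their worst Bayes–Nash equilibrium. Koçyiğit et al. (2024) conjecture that separation holds far more broadly.

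Both multi-bidder proofs use a worst case in which each item interests only one bidder. Almost any further knowledge, such as positive lower bounds, means or marginals, can exclude this worst case. Nature then faces a conflict. It must correlate each bidder's values across items to defeat bundling. Yet if values are also correlated across bidders, doing so gives the bidders new information about each other, which the seller can exploit in the manner of Crémer and McLean (1988).

We show that nature can always resolve this conflict if, as in Zhang (2022), the bidders may hold information beyond their own values and the seller may use general mechanisms. Throughout, there are at least two bidders, values lie in $[0,1]$, and the bidders have a common prior. Our contributions are the following.

(i) For every closed ambiguity set that constrains only the item-wise value distributions, finite separable mechanisms approach the minimax regret and the maximin revenue over all finite mechanisms (Theorem 2). This confirms a general form of the conjecture in the Bayes–Nash model. The optimal value is expressed through a single convex function $\Pi$ of a one-item value distribution.

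(ii) The auctions need not depend on the ambiguity set. One sequence of finite single-item mechanisms asymptotically earns at least $\Pi(\mu)$ under every prior $\mu$, in every equilibrium and under every information structure (Theorem 1). Conversely, nature has strategies against which no equilibrium of any multi-item mechanism beats the optimal value by more than $\varepsilon$ (Theorem 3).

(iii) If each single-item problem has a dominant strategy saddle point with independent values, then separate dominant strategy auctions are exactly optimal (Corollary 1). This recovers the main theorem of Koçyiğit et al. (2024). It also extends Carroll's pricing theorem to independent bidders, and the auctions of Anunrojwong et al. (2022, 2023) to many items.

The mechanisms in (i) and (ii) come from linear programs and are not given in closed form. They may involve large side bets, so participation is voluntary but need not be ex-post individually rational. Outside the setting of (iii), we do not claim that separation is optimal within the dominant strategy class. That class can be strictly suboptimal even for one item (Example 1).

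Our proofs build on several earlier ideas. Coupling the items through independent processes with a common random clock is Carroll's (2017) device. Certifying revenue by weighted deviation gains, with independent geometric or exponential signals on the dual side, comes from informationally robust auction design (Bergemann et al. 2016, Brooks and Du 2020, 2021). In particular, Brooks and Du (2020) prove a strong minimax theorem, with extensions to several goods and ambiguous priors, in a model where bidders need not know their own values. Actions that record past deviations are in the spirit of dual reduction (Myerson 1997, Brooks and Du 2024). Caillaud and Robert (2005) and Brooks (2013) let an uninformed seller elicit the prior from the bidders, and Bachrach et al. (2026) compare dominant strategy and Bayesian guarantees for one item. Our main technical step shows that, for arbitrarily correlated private values, nearly worst information structures can be given a form to which Carroll's coupling applies.

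**Notation.** Superscripts refer to bidders $i\in\mathcal I=\{1,\dots,I\}$, and the subscript $j\in\mathcal J=\{1,\dots,J\}$ refers to items. We put $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$, and we write $\mathbf e_i$ for the $i$th unit vector and $\mathbf 1$ for the vector of ones. The set $\Delta(\mathcal V)$ of distributions on $\mathcal V=[0,1]^I$ carries the weak topology. Finally,
$$\mathcal Q=\Big\{q\in\mathbb R^I_+:\sum_i q^i\le1\Big\},\qquad w(z)=\max_{q\in\mathcal Q}q\cdot z=\max\{0,z^1,\dots,z^I\},\qquad W(\mu)=\int w\,d\mu .$$

## 2. Problem Formulation

Let $I\ge2$. Bidder $i$ has value $v^i_j\in[0,1]$ for item $j$. We write $v^i=(v^i_j)_j$ and $v_j=(v^i_j)_i$, and we call the law $\mu_j\in\Delta(\mathcal V)$ of $v_j$ the *$j$th item marginal*. It includes the dependence across bidders for that item.

An *environment* is a joint distribution of signals, one for each bidder, in standard Borel spaces, such that $v^i$ is a measurable function of bidder $i$'s signal. The bidders know the environment. The seller knows only a nonempty closed set $\mathcal M\subseteq\Delta(\mathcal V)^J$, and an environment is *admissible* if $(\mu_1,\dots,\mu_J)\in\mathcal M$. The set $\mathcal M$ can prescribe closed sets containing the supports, moments, the law of each $v^i_j$, Wasserstein balls, or independence across bidders for each item. It need be neither convex nor a product.

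A *mechanism* consists of standard Borel action sets $A^i$, measurable allocation rules $q_j:A\to\mathcal Q$ and bounded measurable payment rules $m^i:A\to\mathbb R$, where $A=\prod_iA^i$. Each $A^i$ contains an opt-out action under which bidder $i$ receives and pays nothing. The mechanism is *finite* if $A$ is finite. Bidder $i$'s utility is
$$u^i(v^i,a)=\sum_j v^i_jq^i_j(a)-m^i(a).$$
A strategy maps signals measurably to distributions over actions, and the bidders randomize independently. An *equilibrium* is a strategy profile at which no bidder can raise his expected utility by changing his strategy.

Fix $\kappa\in[0,1]$. The *revenue* of an equilibrium is $\mathbb E\sum_im^i(a)$, and its *regret* is $\kappa\sum_jW(\mu_j)$ minus its revenue. The choice $\kappa=1$ gives the regret criterion of Koçyiğit et al. (2024), and $\kappa=0$ gives revenue maximization. Let $\operatorname{Reg}(M)$ be the supremum of the regret over all admissible environments and all equilibria of the mechanism $M$. The seller's problem is
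$$z^\star=\inf\{\operatorname{Reg}(M): M\text{ is a finite mechanism}\}.\tag{MDP}$$
Lemma 3 shows that every finite mechanism has an equilibrium in some admissible environment, and Theorem 3 extends our lower bound to infinite mechanisms.

**Definition 1 (Separability).** A mechanism is *separable* if it runs $J$ single-item mechanisms side by side. Each bidder chooses an action in each of them, item $j$ is allocated by the $j$th mechanism, and payments are added. We write $M^J$ for the separable mechanism made of $J$ copies of $M$.

## 3. Single-Item Problems

In this section $J=1$. We first describe nature's strategies.

**Definition 2 (Ladders and clocks).** A *ladder* is a random array $X=(X^i_k)_{i\in\mathcal I,k\in\mathbb N}$ with entries in $[0,1]$. For $s\in\mathbb N^I$ we write $X_s=(X^i_{s^i})_i$ and $X_{\le s}=(X^i_1,\dots,X^i_{s^i})_i$. For $\rho\in(0,1)$, a *$\rho$-clock* is a random vector $\tau\in\mathbb N^I$, independent of the ladder, with law
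$$\pi_\rho(s)=\prod_i(1-\rho)\rho^{s^i-1}.$$
The law of $X_\tau$ is the *$\rho$-stopped law* of $X$.

The rows of a ladder may be arbitrarily dependent and need not be monotone. One should think of bidder $i$ as observing the first $\tau^i$ entries of row $i$, the last of which is his value. Define
$$\xi^i_s=\frac{X^i_{s^i}-\rho X^i_{s^i+1}}{1-\rho},\qquad 
\Phi_\rho(X)=\sum_{s\in\mathbb N^I}\pi_\rho(s)\,\mathbb E\,w\big(\mathbb E[\xi_s\mid X_{\le s}]\big)=\max_q\ \mathbb E\big[q(X_{\le\tau})\cdot\xi_\tau\big],\tag{1}$$
where $q$ ranges over measurable maps into $\mathcal Q$. The conditional expectations in (1) act as virtual values, and Lemma 3 will show that $\Phi_\rho(X)$ bounds the revenue. Let
$$\Psi_\rho(\mu)=\inf\{\Phi_\rho(X): X\text{ has }\rho\text{-stopped law }\mu\}.$$

**Lemma 1.** *The function $\Phi_\rho$ is convex and lower semicontinuous in the law of the ladder. The infimum defining $\Psi_\rho$ is attained, $\Psi_\rho$ is convex and lower semicontinuous, and $0\le\Psi_\rho\le W$.*

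*Proof.* The expectation in the $s$th summand of (1) is the supremum of $\mathbb E[q(X_{\le s})\cdot\xi_s]$ over measurable maps $q$ into $\mathcal Q$. Continuous maps suffice, because $q$ is an $L^1$-limit of continuous maps, which can be projected onto $\mathcal Q$. Each summand is therefore nonnegative, convex and lower semicontinuous, and so is the sum.

The laws of ladders form a compact convex set, on which the stopped law is affine and continuous. The constant ladder $X^i_k=v^i$ with $v\sim\mu$ has stopped law $\mu$ and $\Phi_\rho(X)=W(\mu)$. The claims about $\Psi_\rho$ follow. $\square$

The next lemma compares different clock rates. Its labels are needed only in the appendix.

**Lemma 2 (Thinning).** *Let $0<\rho<r<1$ and $\theta=(1-r)/(1-\rho)$. Let $Z$ be a ladder, and let $(\mathcal F_s)_{s\in\mathbb N^I}$ be $\sigma$-fields that increase with $s$. Assume that $Z_{\le s}$ and a label $\Lambda(s)$ with values in a fixed finite set are $\mathcal F_s$-measurable. Put*
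$$\zeta^i_s=\frac{Z^i_{s^i}-rZ^i_{s^i+1}}{1-r},\qquad f(s)=\mathbb E\,w\big(\mathbb E[\zeta_s\mid\mathcal F_s]\big).$$
*Mark each pair $(i,t)\in\mathcal I\times\mathbb N$ with probability $\theta$, independently of everything else. Let $T^i_1<T^i_2<\cdots$ be the marked positions in row $i$, and set $X^i_k=Z^i_{T^i_k}$ and $\Lambda=\Lambda(T_{\mathbf 1})$. If $\tau$ is an independent $\rho$-clock, then $T_\tau=(T^i_{\tau^i})_i$ is an $r$-clock for $Z$, and*
$$\sum_\ell\mathbb P(\Lambda=\ell)\,\rho^I\Phi_\rho(X\mid\Lambda=\ell)\le r^I\sum_s\pi_r(s)f(s),\tag{2}$$
*where $\Phi_\rho(X\mid\Lambda=\ell)$ is evaluated at the conditional law of $X$.*

*Proof.* The position $T^i_{\tau^i}$ can be generated by scanning row $i$ and stopping at each mark with probability $1-\rho$. Each position then stops the scan with probability $\theta(1-\rho)=1-r$. Thus $T_\tau$ is an $r$-clock.

The left-hand side of (2) equals $\rho^I\mathbb E[q\cdot\xi_\tau]$ for some $\mathcal Q$-valued function $q=q(X_{\le\tau},\Lambda)$. Put $U^i=T^i_{\tau^i+1}-1$. For any bounded sequence $(z_t)$, comparing coefficients gives
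$$\sum_{h\ge1}\theta(1-\theta)^{h-1}\,\frac{z_t-\rho z_{t+h}}{1-\rho}=\sum_{h\ge1}\theta(1-\theta)^{h-1}\,\frac{z_{t+h-1}-rz_{t+h}}{1-r}.\tag{3}$$
Condition on all the $\mathcal F_s$, on $\tau$, and on the marks up to $T_\tau$. This determines $q$, while the gap $T^i_{\tau^i+1}-T^i_{\tau^i}$ equals $h$ with probability $\theta(1-\theta)^{h-1}$. Hence (3) yields $\mathbb E[q\cdot\xi_\tau]=\mathbb E[q\cdot\zeta_U]$.

Now condition instead on $\tau$ and on all marks. This fixes $U=s$, and $q$ becomes $\mathcal F_s$-measurable because $T_{\mathbf 1}\le T_\tau\le s$. Therefore $\mathbb E[q\cdot\zeta_U]\le\mathbb Ef(U)$.

Finally, $\mathbb P(\tau^i+1=k)\le\mathbb P(\tau^i=k)/\rho$ for all $k$, so
$$\mathbb P(U^i=t)\le\rho^{-1}\,\mathbb P(T^i_{\tau^i}=t+1)=\frac r\rho\,(1-r)r^{t-1}.$$
The coordinates of $U$ are independent and $f\ge0$, which proves (2). $\square$

Apply Lemma 2 with a constant label and with $\mathcal F_s$ generated by $Z_{\le s}$. It shows that $\rho^I\Psi_\rho(\mu)$ is nondecreasing in $\rho$. We may thus define
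$$\Pi(\mu)=\lim_{\rho\uparrow1}\Psi_\rho(\mu)=\sup_{\rho\in(0,1)}\rho^I\Psi_\rho(\mu).\tag{4}$$
By Lemma 1, $\Pi$ is convex and lower semicontinuous, and $0\le\Pi\le W$.

We now turn to the seller. For a finite single-item mechanism, call a joint law of $(v,a)$ *obedient* if
$$\mathbb E\,u^i(v^i,a)\ge\mathbb E\,u^i\big(v^i,(d(v^i,a^i),a^{-i})\big)$$
for every $i$ and every measurable $d:[0,1]\times A^i\to A^i$. These laws are the Bayes correlated equilibria of Bergemann and Morris (2016) for bidders who know their values. Every equilibrium in every environment induces an obedient law.

**Proposition 1.** *Let $I\ge2$, $\rho\in(0,1)$ and $\varepsilon>0$. Let $\lambda_1,\dots,\lambda_K$ be continuous functions on $\mathcal V$ with $\int\lambda_\ell\,d\mu\le\rho^I\Psi_\rho(\mu)$ for all $\ell$ and all $\mu\in\Delta(\mathcal V)$. Then there is a finite single-item mechanism such that, for every $\mu$, each obedient law with value marginal $\mu$ has revenue at least $\max_\ell\int\lambda_\ell\,d\mu-\varepsilon$.*

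The proof is in the appendix. It uses mechanisms whose actions are words, where each letter names a value and an index $\ell$. If no such mechanism has the desired guarantee, linear programming duality produces a ladder. We show that the bidders' values nearly coincide with their last letters and that the index is essentially public. Thinning then yields ladders that contradict the assumption on the $\lambda_\ell$.

**Theorem 1 (Prior-free auctions).** *For every $I\ge2$ there are finite single-item mechanisms $M_1,M_2,\dots$ and continuous functions $g_1\le g_2\le\cdots$ on $\Delta(\mathcal V)$ with pointwise limit $\Pi$ such that, for every $\mu$, each obedient law of $M_N$ with value marginal $\mu$ has revenue at least $g_N(\mu)$.*

*Proof.* Let $\mathcal C$ be the set of continuous functions $\lambda$ for which there is a $\rho$ with $\int\lambda\,d\mu\le\rho^I\Psi_\rho(\mu)$ for all $\mu$. A lower semicontinuous convex function is the supremum of its continuous affine minorants. Lemma 1 and (4) therefore give $\Pi(\mu)=\sup_{\lambda\in\mathcal C}\int\lambda\,d\mu$.

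Choose a sequence $(\lambda_\ell)$ in $\mathcal C$ that is dense in the uniform norm, and put
$$g_N(\mu)=\max_{\ell\le N}\int\lambda_\ell\,d\mu-\frac1N .$$
These functions are continuous and increase to $\Pi$. As $\rho^I\Psi_\rho$ is nondecreasing in $\rho$, a single $\rho$ serves for $\lambda_1,\dots,\lambda_N$. Proposition 1 with $\varepsilon=1/N$ then provides $M_N$. $\square$

The second bidder is indispensable. With one bidder, $\Pi$ equals the value at every point mass, but no mechanism has regret below $1/e$ against all point masses (Bergemann and Schlag 2008).

## 4. Optimality Results

We return to arbitrary $J$. Define
$$\bar z=\max_{(\mu_1,\dots,\mu_J)\in\mathcal M}\ \sum_j\big(\kappa W(\mu_j)-\Pi(\mu_j)\big).\tag{5}$$
The maximum exists because the objective is upper semicontinuous and $\mathcal M$ is compact. We first evaluate separate sales.

**Proposition 2.** *The mechanisms of Theorem 1 satisfy $\limsup_{N\to\infty}\operatorname{Reg}(M_N^J)\le\bar z$.*

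*Proof.* Consider an equilibrium of $M_N^J$ in an admissible environment. Bidder $i$ could draw his equilibrium action and then replace its $j$th component by $d(v^i_j,a^i_j)$, which affects only his utility from the $j$th auction. The law of $(v_j,a_j)$ is therefore obedient for $M_N$. By Theorem 1, the regret is at most
$$h_N(\mu_1,\dots,\mu_J)=\sum_j\big(\kappa W(\mu_j)-g_N(\mu_j)\big).$$
The functions $h_N$ are continuous and decrease to the objective in (5). For $\varepsilon>0$, the compact sets $\mathcal M\cap\{h_N\ge\bar z+\varepsilon\}$ are nested and have empty intersection. They are thus empty for large $N$. $\square$

**Theorem 2 (Separation).** *Let $I\ge2$, and let $M_N$ be the mechanisms of Theorem 1, which depend only on $I$. For every $J$, every nonempty closed $\mathcal M\subseteq\Delta(\mathcal V)^J$ and every $\kappa\in[0,1]$,*
$$z^\star=\lim_{N\to\infty}\operatorname{Reg}(M_N^J)=\max_{(\mu_1,\dots,\mu_J)\in\mathcal M}\ \sum_j\big(\kappa W(\mu_j)-\Pi(\mu_j)\big).$$
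*In particular, restricting (MDP) to separable mechanisms does not change its optimal value. If $\mathcal M=\prod_j\mathcal M_j$, then $z^\star$ is the sum of the optimal values of the $J$ single-item problems.*

To prove the lower bound, we combine single-item ladders. Let $X_1,\dots,X_J$ be independent ladders with entries $X^i_{j,k}$, and let $\tau$ be one $\rho$-clock that is independent of all of them. In the *joint environment*, bidder $i$ observes the first $\tau^i$ entries of his row in every ladder, and $v^i_j=X^i_{j,\tau^i}$. The $j$th item marginal is then the stopped law of $X_j$.

**Lemma 3.** *(a) In the joint environment, every equilibrium of every mechanism has revenue at most $\sum_j\Phi_\rho(X_j)$.*

*(b) For every finite mechanism, some environment with the same value distribution as the joint environment has an equilibrium with revenue at most $\sum_j\Phi_\rho(X_j)$.*

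*Proof.* (a) Fix an equilibrium and a bidder $i$. Let $\bar u_k$ be his expected utility given $\tau^i=k$, and put
$$b_k=\mathbb E\Big[\sum_jq^i_j(a)\big(X^i_{j,k+1}-X^i_{j,k}\big)\ \Big|\ \tau^i=k\Big].$$
The opt-out action implies $\bar u_1\ge0$. When $\tau^i=k+1$, the bidder can discard his last observations and act as if $\tau^i=k$. Since $\tau^i$ is independent of the ladders and of $\tau^{-i}$, the ladders and actions then have the same joint law as in equilibrium given $\tau^i=k$. Thus $\bar u_{k+1}\ge\bar u_k+b_k$, and
$$\mathbb E\,u^i\ge\sum_k\mathbb P(\tau^i>k)\,b_k=\frac{\rho}{1-\rho}\,\mathbb E\sum_jq^i_j(a)\big(X^i_{j,\tau^i+1}-X^i_{j,\tau^i}\big).$$
Subtract this from the expected value of his allocation and sum over the bidders. The revenue is then at most $\sum_j\mathbb E[q_j(a)\cdot\xi_{j,\tau}]$, where $\xi_{j,\tau}$ is formed from $X_j$ as in (1).

Given all signals, the actions are independent of the ladders. We may therefore replace $\xi_{j,\tau}$ by its conditional expectation given all signals. As the ladders and the clock are mutually independent, this expectation equals $\mathbb E[\xi_{j,\tau}\mid X_{j,\le\tau}]$. The $j$th term is thus at most $\Phi_\rho(X_j)$.

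(b) Round all ladder entries down to multiples of $\delta>0$. This changes each $\xi^i_{j,s}$ by at most $\delta/(1-\rho)$ and coarsens the conditioning in (1). By Jensen's inequality, $\Phi_\rho(X_j)$ rises by at most $\delta/(1-\rho)$.

The rounded joint environment has countably many signals. Its strategy sets are countable products of simplices, and expected utilities are continuous and affine in each strategy. An equilibrium therefore exists (Glicksberg 1952), and (a) bounds its revenue. The induced law of $(v,a)$ satisfies
$$\mathbb E\Big[h(v^i)\,\mathbb 1_{a^i=\alpha}\,\big(u^i(v^i,a)-u^i(v^i,(\alpha',a^{-i}))\big)\Big]\ge0\tag{6}$$
for all $i$, all $\alpha,\alpha'\in A^i$ and all continuous $h\ge0$.

Let $\delta\to0$ along a sequence for which these laws converge weakly. Since $A$ is finite, the limit satisfies (6) and has revenue at most $\sum_j\Phi_\rho(X_j)$. Its value distribution is that of the joint environment. Regard the limit as an environment in which bidder $i$'s signal is $(v^i,a^i)$. By (6), playing $a^i$ is an equilibrium. $\square$

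*Proof of Theorem 2.* Let $(\mu_1^\star,\dots,\mu_J^\star)$ attain the maximum in (5). For any $\rho$, Lemma 1 and (4) provide ladders $X_j$ with stopped laws $\mu_j^\star$ and $\Phi_\rho(X_j)\le\rho^{-I}\Pi(\mu^\star_j)$. Their joint environment is admissible. By Lemma 3(b) and $\Pi\le1$, every finite mechanism $M$ satisfies
$$\operatorname{Reg}(M)\ge\bar z-J(\rho^{-I}-1).$$
Letting $\rho\uparrow1$ gives $z^\star\ge\bar z$. Proposition 2 completes the proof. $\square$

The same construction gives an approximate saddle point of the game between the seller and nature.

**Theorem 3 (Approximate saddle point).** *Under the assumptions of Theorem 2, for every $\varepsilon>0$ there are an integer $N$ and an admissible environment $E$ with the following properties.*

*(a) Every equilibrium of $M_N^J$ in every admissible environment has regret at most $z^\star+\varepsilon$.*

*(b) Every equilibrium in $E$ of every mechanism, finite or not, has regret at least $z^\star-\varepsilon$.*

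*Proof.* Part (a) follows from Theorem 2. For (b), take the joint environment from its proof with $J(\rho^{-I}-1)\le\varepsilon$ and apply Lemma 3(a). $\square$

Part (b) allows the seller to tailor a multi-item mechanism to $E$ and to pick its equilibrium. Separation is therefore not a product of the pessimistic equilibrium selection in (MDP).

## 5. Dominant Strategy Mechanisms

A *dominant strategy mechanism* is a direct mechanism on a box of value profiles, with bounded payments, in which truthful reporting is optimal and gives nonnegative utility whatever the others report. We add an opt-out action that cancels the sale and all payments. Truthful reporting is then an equilibrium in every environment whose values lie in the box, and in this section we evaluate such mechanisms at that equilibrium. Let $\operatorname{DS}(\mu)$ be the supremum of the revenue under $\mu$ over single-item dominant strategy mechanisms on $\mathcal V$.

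**Proposition 3.** *We have $\Pi\ge\operatorname{DS}$. If $\mu$ is a product distribution, then $\Pi(\mu)=\operatorname{DS}(\mu)$, and for each $\rho$ there is a ladder $X$ with independent rows, $\rho$-stopped law $\mu$ and $\Phi_\rho(X)\le\rho^{-I}\operatorname{DS}(\mu)$. If the factors of $\mu$ are identical, the rows can be taken identically distributed.*

*Proof.* Lemma 3(a) gives $\operatorname{DS}\le\Psi_\rho$ for all $\rho$, so $\operatorname{DS}\le\Pi$. It remains to construct the ladders, which imply the reverse inequality for products. We use the representation of ironing by cyclic flows (Cai et al. 2021).

Let $\mu^\delta$ arise from $\mu$ by rounding all values down to multiples of $\delta$. Fix a bidder whose rounded value equals $x_1<\dots<x_n$ with positive probabilities $\alpha_1,\dots,\alpha_n$. Put $\bar\alpha_k=\sum_{h\ge k}\alpha_h$ and $R_k=x_k\bar\alpha_k$, with $\bar\alpha_{n+1}=R_{n+1}=0$. Let $\bar R_k$ be the value at $\bar\alpha_k$ of the least concave majorant of the points $(\bar\alpha_k,R_k)$. Then $\bar R_1=R_1$ and $\bar R_{n+1}=0$.

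For $k=2,\dots,n$, put $\gamma_k=(\bar R_k-R_k)/(x_k-x_{k-1})\ge0$. Let $D=r/(1-r)$. The bidder's row is the Markov chain that starts at $x_1$, has transition probabilities
$$P(x_{k-1},x_k)=\frac{\bar\alpha_k+\gamma_k}{D\alpha_{k-1}},\qquad P(x_k,x_{k-1})=\frac{\gamma_k}{D\alpha_k},$$
and otherwise stays put. We choose $r\in(\rho,1)$ so close to $1$ that these chains are well defined for all bidders.

Under $\alpha$, the net flow from $x_{k-1}$ to $x_k$ is $\bar\alpha_k/D$. Hence $\alpha=(1-r)\mathbf e_1+r\alpha P$, and iterating this equation shows that $\alpha$ is the $r$-stopped law of the row. The virtual value in state $x_k$ is $x_k$ minus $D$ times the expected increment, namely
$$x_k-\frac{(\bar\alpha_{k+1}+\gamma_{k+1})(x_{k+1}-x_k)-\gamma_k(x_k-x_{k-1})}{\alpha_k}=\frac{\bar R_k-\bar R_{k+1}}{\alpha_k},$$
where terms for nonexistent transitions are omitted. This is the ironed virtual value.

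Let $Z$ consist of independent such rows. Then $\Phi_r(Z)$ is the expected positive part of the largest ironed virtual value, which is the revenue of Myerson's auction for $\mu^\delta$ (Myerson 1981; see Elkind 2007 for finite supports). Rounding bids down and charging threshold prices extends this auction to a dominant strategy mechanism on $\mathcal V$ with the same revenue under $\mu$. Thus $\Phi_r(Z)\le\operatorname{DS}(\mu)$.

Lemma 2 now gives a ladder with independent rows, $\rho$-stopped law $\mu^\delta$ and $\Phi_\rho\le\rho^{-I}\operatorname{DS}(\mu)$. Take a weak limit along a sequence $\delta\to0$. Independence of the rows and equality of their laws pass to the limit, and the bound survives by Lemma 1. $\square$

**Corollary 1.** *Let $\mathcal M=\prod_j\mathcal M_j$, where $\mathcal M_j$ is a nonempty closed set of distributions on a box $\mathcal V_j\subseteq\mathcal V$. Suppose that, for each $j$, the single-item regret game between dominant strategy mechanisms on $\mathcal V_j$ and distributions in $\mathcal M_j$ has a saddle point $(M_j^\star,\mu_j^\star)$ in which $\mu_j^\star$ is a product distribution.*

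*Then running $M_1^\star,\dots,M_J^\star$ separately has worst-case regret exactly $z^\star$ and is optimal among dominant strategy mechanisms. It remains optimal in this class if $v^1,\dots,v^I$ are also known to be independent. If each $\mu_j^\star$ has identical factors, the same holds when they are known to be i.i.d.*

*Proof.* Let $z_j$ be the value of the $j$th game. The separable mechanism has worst-case regret at most $\sum_jz_j$. Mechanisms on $\mathcal V$ restrict to $\mathcal V_j$, so $z_j\le\kappa W(\mu_j^\star)-\operatorname{DS}(\mu_j^\star)$.

Form the joint environment of the ladders from Proposition 3. Its bidders are independent, and they are i.i.d. if each $\mu^\star_j$ has identical factors. By Lemma 3(a), every dominant strategy mechanism has regret at least $\sum_jz_j-J(\rho^{-I}-1)$ there. Letting $\rho\uparrow1$ proves the optimality claims.

Finally, Theorem 2 and Proposition 3 give $z^\star\ge\sum_jz_j$. Theorem 3(b), applied to the separable mechanism, gives the reverse inequality. $\square$

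We record three instances.

1. *Known marginals and independent bidders.* If each $\mathcal M_j$ consists of one product distribution, then running a revenue-maximizing auction for each item maximizes the worst-case revenue.

2. *Known upper bounds.* Let $\kappa=1$, and let $\mathcal M_j$ contain all distributions on $\prod_i[0,\bar v^i_j]$. Give a bidder with the largest bound the worst-case distribution of Bergemann and Schlag (2008), and give all others value zero. This product distribution forms a saddle point with the single-item auction of Koçyiğit et al. (2024). We recover their value $z^\star=\sum_j\max_i\bar v^i_j/e$.

3. *I.i.d. bidders with lower and upper bounds.* For one item, i.i.d. values in a known interval and $\kappa\in(0,1]$, Anunrojwong et al. (2023, Theorem 1 and its proof) construct a dominant strategy saddle point whose mechanism randomizes over second price and pooling auctions. Running these mechanisms separately is therefore optimal among dominant strategy mechanisms when the vectors $v^i$ are i.i.d. with an unknown distribution on an arbitrary box.

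With correlated bidders, the general mechanisms of Theorem 2 can do strictly better than every dominant strategy mechanism.

**Example 1.** Let $I=2$, $J=1$, $\kappa=1$ and $\mathcal M=\{\mu\}$, where $\mu$ is uniform on $(\frac12,\frac12)$, $(1,\frac12)$ and $(\frac12,1)$. Then $W(\mu)=\frac56$. Suppose that a dominant strategy mechanism sells with total probability $c$ at $(\frac12,\frac12)$. It earns at most $c/2$ there and leaves rents totaling at least $c/2$ at the other two profiles. Its revenue is at most $\frac23$, so its regret is at least $\frac16$.

In any ladder with stopped law $\mu$, almost surely all entries lie in $\{\frac12,1\}$ and at most one row contains a $1$. In (1), allocate to the bidder with value $1$ if there is one, and otherwise to a bidder with the largest clock. Then $\mathbb E[q\cdot\xi_\tau]$ equals $W(\mu)$ minus the expectation of a sum over the steps of the row that contains a $1$.

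In this sum, an upward step from position $k$ contributes at most $\frac12\rho^k(1-\rho^k)\le\frac18$. A downward step from position $k$ contributes $-\frac12\rho^k$, which offsets the next upward step. Hence $\Pi(\mu)\ge W(\mu)-\frac18$, and $z^\star\le\frac18<\frac16$. $\square$

## 6. Concluding Remarks

With at least two bidders, bounded additive private values and a common prior, a seller who knows nothing about cross-item dependence or about the bidders' information gains nothing in the worst case from linking the items. This holds for every closed restriction on the item marginals, and the same single-item auctions approach optimality for all such restrictions.

Our proof gives no useful bound on the size of these auctions, and it does not show that the optimal value is attained. It remains open how well $\Pi$ can be approximated by simple mechanisms, and how much revenue is lost if ex-post individual rationality is required.

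## Appendix

*Proof of Proposition 1.* Let $B=\max_\ell\|\lambda_\ell\|_\infty$, and let $\omega$ be a common modulus of continuity of the $\lambda_\ell$ in the maximum norm. For $r\in(\rho,1)$, put $D=r/(1-r)$ and choose $\delta>0$ with $ID\delta+\omega(\delta)\le\varepsilon/2$. Let $G$ be the set of multiples of $\delta$ in $[0,1]$.

We first give a linear program whose solutions provide the required mechanism if its value is large enough (Step 1). Assuming that this never happens, we turn its dual into a ladder (Steps 2 and 3) and derive a contradiction as $r\uparrow1$ (Steps 4–6).

**Step 1 (A linear program).** A *letter* is a pair consisting of a label in $\{1,\dots,K\}$ and a value in $G$. For $L\in\mathbb N$, let each bidder's actions be the words of length at most $L$, with the empty word as the opt-out action. Write $a\oplus_i y$ for the profile obtained from $a$ by appending the letter $y$ to $a^i$. Given a label $\ell$ and $x\in G^I$, put $y^i=(\ell,x^i)$.

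Consider the linear program that maximizes $c$ over real numbers $c$ and mechanisms $(q,m)$ with these actions, subject to
$$c\le\sum_im^i(a)-\lambda_\ell(x)+D\sum_{i:\,|a^i|<L}\Big(u^i(x^i,a\oplus_iy^i)-u^i(x^i,a)\Big)\qquad\forall\,\ell,x,a.\tag{7}$$

Suppose that $c=-\varepsilon/2$ is feasible for some $r$ and $L$. Take an obedient law of the corresponding mechanism with value marginal $\mu$. Fix $\ell$, and let $x$ be $v$ rounded down to $G^I$. Appending $(\ell,x^i)$ whenever $|a^i|<L$ is a deviation available to bidder $i$, so its expected gain at his true value is nonpositive. Evaluating the gain at $x^i$ instead of $v^i$ changes it by at most $\delta$. Taking expectations in (7) gives
$$\mathbb E\sum_im^i(a)\ge\int\lambda_\ell\,d\mu-\omega(\delta)-ID\delta-\frac\varepsilon2\ge\int\lambda_\ell\,d\mu-\varepsilon .$$
As $\ell$ was arbitrary, the proposition follows. We therefore assume from now on that the optimal value is at most $-\varepsilon/2$ for all $r$ and $L$.

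**Step 2 (The dual).** Fix $r$. The program is feasible and bounded. By linear programming duality, there is a distribution $\sigma_L$ of $(\ell,x,a)$ under which the right-hand side of (7) has expectation at most $-\varepsilon/2$ for every mechanism $(q,m)$ with these actions.

A bidder's payments at nonempty words are unrestricted, so their coefficients in this expectation vanish. For $|a^i|<L$ and every letter $y$, this reads
$$\big(1+D\,\mathbb 1_{|a^i|+1<L}\big)\,\sigma_L(a\oplus_iy)=D\,\sigma_L(a,\ y^i=y).\tag{8}$$
Here $\sigma_L(a\oplus_i y)$ is the probability of that action profile. On the right, $\sigma_L(a,\ y^i=y)$ is the probability that the profile is $a$ and $(\ell,x^i)=y$.

Sum (8) over all letters and all profiles with given lengths. Raising one length by one multiplies the probability of the length vector by $D/(1+D)=r$, or by $D$ if the new length is $L$. Hence the lengths are independent, and $\sigma_L(|a^i|\ge t)=r^t$ for $t\le L$.

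The $\sigma_L$ thus form a tight family on a countable set. As $L\to\infty$, a subsequence converges in total variation to a distribution $\sigma$ on triples whose words have arbitrary finite length. Under $\sigma$, the length vector has law $\pi^0(s)=\prod_i(1-r)r^{s^i}$ on $\mathbb N_0^I$, and
$$\sigma(a\oplus_iy)=r\,\sigma(a,\ y^i=y).\tag{9}$$
The allocation terms in (7) are bounded, so they pass to the limit as well. For every $\mathcal Q$-valued map $q$ with $q^i(a)=0$ whenever $a^i$ is empty, we obtain
$$D\,\mathbb E_\sigma\sum_ix^i\big(q^i(a\oplus_iy^i)-q^i(a)\big)\le\mathbb E_\sigma\lambda_\ell(x)-\frac\varepsilon2.\tag{10}$$

**Step 3 (A ladder).** Let $\nu_s$ be the law of $a$ under $\sigma$ given that its length vector is $s$. By (9),
$$\nu_{s+\mathbf e_i}(a\oplus_iy)=\nu_s(a)\,\sigma(y^i=y\mid a).$$
Summing over $y$ shows that the $\nu_s$ are consistent. Kolmogorov's extension theorem gives an array of letters $Y=(Y^i_t)_{i\in\mathcal I,t\in\mathbb N}$ with $Y_{\le s}\sim\nu_s$ for all $s\in\mathbb N_0^I$. If $S\sim\pi^0$ is independent of $Y$, then for each $i$
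$$(Y_{\le S},\,Y^i_{S^i+1})\ \text{ has the law of }\ (a,y^i)\text{ under }\sigma.\tag{11}$$

Let $Z^i_t$ be the value in the letter $Y^i_t$, with $Z^i_0=0$, and let $\mathcal F_s$ be generated by $Y_{\le s}$. Define $\zeta$ and $f$ as in Lemma 2. By (11), the left-hand side of (10) equals
$$D\sum_i\sum_s\pi^0(s)\,\mathbb E\Big[Z^i_{s^i+1}\big(q^i(Y_{\le s+\mathbf e_i})-q^i(Y_{\le s})\big)\Big]=\sum_i\sum_{s:\,s^i\ge1}\pi^0(s)\,\mathbb E\big[q^i(Y_{\le s})\,\zeta^i_s\big].$$
The equality uses $\pi^0(s+\mathbf e_i)=r\pi^0(s)$ and the fact that $q^i$ vanishes at the empty word.

Choose $q=0$ if some word is empty, and otherwise let $q$ maximize $q\cdot\mathbb E[\zeta_s\mid\mathcal F_s]$. Since $\pi^0=r^I\pi_r$ on $\mathbb N^I$, we get
$$r^I\sum_{s\in\mathbb N^I}\pi_r(s)f(s)\le\mathbb E_\sigma\lambda_\ell(x)-\frac\varepsilon2.\tag{12}$$

**Step 4 (Thinning).** Let $p_k(s)$ be the conditional probability $\sigma(\ell=k\mid a)$, evaluated at $a=Y_{\le s}$. Adjoin one independent uniform random variable to all the $\mathcal F_s$. This leaves conditional expectations of functions of $Y$ unchanged. Use the variable to draw a label $\Lambda(s)$ with conditional distribution $(p_k(s))_k$ given $Y$.

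Apply Lemma 2, and abbreviate $T=T_\tau$, so that $X_\tau=Z_T$. The clock $\tau$ is independent of $(X,\Lambda)$. The assumption on $\lambda_k$ therefore gives
$$\mathbb E[\lambda_k(X_\tau)\mid\Lambda=k]\le\rho^I\Phi_\rho(X\mid\Lambda=k)$$
whenever $\mathbb P(\Lambda=k)>0$. Averaging over $k$ and using (2) and (12), we find
$$\sum_k\mathbb E\big[p_k(T_{\mathbf 1})\,\lambda_k(Z_T)\big]\le\mathbb E_\sigma\lambda_\ell(x)-\frac\varepsilon2.\tag{13}$$
It remains to show that the left-hand side of (13) equals $\mathbb E_\sigma\lambda_\ell(x)+o(1)$ as $r\uparrow1$. None of the following estimates depends on $\delta$.

**Step 5 (Values are close to last letters).** Let $z(a^i)$ be the value in the last letter of $a^i$, and zero if $a^i$ is empty. Apply (10) with $q^i(a)=z(a^i)$ and with no allocation to the other bidders. This gives
$$\mathbb E_\sigma\big[x^i(x^i-z(a^i))\big]\le B/D.$$
By (9), $\mathbb E_\sigma z(a^i)^2=r\,\mathbb E_\sigma(x^i)^2\le\mathbb E_\sigma(x^i)^2$. Consequently,
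$$\mathbb E_\sigma\big(x^i-z(a^i)\big)^2\le2\,\mathbb E_\sigma\big[x^i(x^i-z(a^i))\big]\le2B/D .$$
As $D\to\infty$ and the $\lambda_k$ are bounded and uniformly continuous, we may replace $x$ by $(z(a^i))_i$ at a cost of $o(1)$. Thus
$$\mathbb E_\sigma\lambda_\ell(x)=\sum_k\mathbb E\big[p_k(S)\lambda_k(Z_S)\big]+o(1)=\sum_k\mathbb E\big[p_k(T)\lambda_k(Z_T)\big]+o(1).\tag{14}$$
The last equality holds because $S$ and $T$ are independent of $Y$, and $T$ has the law of $S$ given the event $S\in\mathbb N^I$, whose probability is $r^I$.

**Step 6 (The label is almost public).** Fix $k$, write $p=p_k$, and let $\chi^i_t$ indicate that $Y^i_t$ has label $k$. Under $\sigma$, the letters $y^1,\dots,y^I$ all carry the same label. Hence (11) implies
$$p(s)=\mathbb E\big[\chi^i_{s^i+1}\mid\mathcal F_s\big]\qquad\text{for every }i.\tag{15}$$
Given $i$, apply (15) to a different bidder at both $s$ and $s+\mathbf e_i$. This is possible because $I\ge2$, and it yields $\mathbb E[p(s+\mathbf e_i)\mid\mathcal F_s]=p(s)$. So $p$ is a martingale in every coordinate, and $\beta(s)=\mathbb E\,p(s)^2\in[0,1]$ is nondecreasing in every coordinate.

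For $n\in\mathbb N$, let $C^i(t)=\frac1n\sum_{h=1}^n\chi^i_{t+h}$. Then
$$C^i(s^i)-p(s)=\frac1n\sum_{h=0}^{n-1}\big(\chi^i_{s^i+h+1}-p(s+h\mathbf e_i)\big)+\frac1n\sum_{h=0}^{n-1}\big(p(s+h\mathbf e_i)-p(s)\big).$$
By (15), the first average consists of martingale differences bounded by $1$, so its $L^2$-norm is at most $n^{-1/2}$. By the martingale property of $p$, the second has $L^2$-norm at most $(\beta(s+n\mathbf e_i)-\beta(s))^{1/2}$.

Let $R$ be a random index, independent of $Y$, whose coordinates are independent and have point probabilities at most $\theta=(1-r)/(1-\rho)$. For fixed $s^{-i}$, the nonnegative differences $\beta(s+n\mathbf e_i)-\beta(s)$ sum over $s^i$ to at most $n$. Therefore
$$\|C^i(R^i)-p(R)\|_2\le n^{-1/2}+(n\theta)^{1/2}\qquad\text{for every }i.\tag{16}$$

This estimate applies to $T$, to $T_{\mathbf 1}$, and to the index $R'$ that agrees with $T$ in the first coordinate and with $T_{\mathbf 1}$ in all others. Use (16) with $i=1$ to compare $p(T)$ with $p(R')$, and with $i=2$ to compare $p(R')$ with $p(T_{\mathbf 1})$. We obtain
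$$\|p(T)-p(T_{\mathbf 1})\|_2\le4\big(n^{-1/2}+(n\theta)^{1/2}\big).$$
With $n=\lceil\theta^{-1/2}\rceil$, this bound tends to zero as $r\uparrow1$.

Since $K$ and $B$ are fixed, we may replace $p_k(T)$ by $p_k(T_{\mathbf 1})$ in (14) at a cost of $o(1)$. Inequality (13) then becomes $\varepsilon/2\le o(1)$, a contradiction. $\square$
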